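# All Risk in the Information Gain Is Carried by One Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-aware Bayesian optimal experimental design gives up expected information gain (EIG) in return for a more predictable realized gain. We prove that complete predictability never costs more than one bit. For every prior and likelihood with finite EIG, the data can be post-processed so that the realized gain is almost surely constant and at least the EIG minus $\log 2$. If the gain has a continuous distribution, no randomization is needed: the data split into a statistic with constant gain and a single bit. An EIG-optimal design, post-processed in this way, is therefore optimal to within one bit for the mean–variance, CVaR, entropic, and worst-case criteria simultaneously. More generally, any $k$ continuous utilities, attached to any stages of a sequential experiment, can be made deterministic by causal post-processing that loses at most $\log(k+1)$ nats. These constants are sharp. We also characterize the continuous criteria of the realized gain that never reward discarding data, and find that none of them penalizes risk.

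*Keywords:* risk-aware experimental design, information gain, utility variance, Blackwell order, fixed points

*MSC codes:* 62K05, 62B15, 62F15, 94A17

## 1 Introduction

An experiment must be designed before its outcome is known. Bayesian optimal experimental design (OED) [6] scores each possible outcome by its information gain, the Kullback–Leibler divergence between posterior and prior. It traditionally maximizes the average of this score, the expected information gain (EIG) [10]. The experimenter receives only one outcome, however, and its gain may lie far below the average.

This concern has led to risk-aware criteria. Shen and Huan [17] subtract a multiple of the variance of the gain, and observe numerically that a small sacrifice of EIG often removes much of that variance. They leave open the choice of the penalty and the treatment of worst-case, entropic, and conditional value-at-risk (CVaR) criteria. Meyer, Dahlke, and Huan [12] have since developed the CVaR criterion. Risk measures over the data have also been applied to posterior deviations [8] and to Rényi gains [1].

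Behind this work lies a basic question: how much EIG must be given up to eliminate the risk? An example suggests an answer. Let the parameter be a uniformly random string of 100 bits. An experiment either reveals it or visibly fails, each with probability $1/2$, so the gain is 100 bits or nothing. Now agree in advance that a failure will be reported as a freshly drawn random string. A Bayesian who knows this rule gains the same amount from every report, and that amount is at least 49 bits. A variance of 2500 has disappeared at the cost of one bit. We show that this can be done for every experiment, without any symmetry or regularity.

The closest earlier ideas come from information design. Chakraborty and Harbaugh [5] and Lipnowski and Ravid [11] construct messages on which a sender's payoff is constant. Babichenko, Talgam-Cohen, and Zabarnyi [2] pool pairs of posteriors to turn convex constraints that hold on average into inequalities that hold always. Simon, Spież, and Toruńczyk [18] prove a Borsuk–Ulam theorem that covers the one-stage case of our Theorem 2 with $k+2$ possible outcomes. Nutz, Wang, and Zhang [14] remove randomization from martingale couplings, where the constraint is linear. Here the constraints are nonlinear equalities on arbitrary outcome spaces, and they must be met while hiding only a bounded amount of information, causally or without randomization.

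Our contributions are the following.

- Every experiment has a post-processing with constant gain that loses at most one bit. It can be a two-to-one statistic when the gain has no atoms (Theorem 1).
- Any $k$ continuous utilities in a sequential experiment can be made deterministic at a cost of $\log(k+1)$ (Theorem 2). Both constants are optimal.
- One design and one post-processing solve all risk-averse design problems for the gain to within one bit (Corollary 2). We also determine which continuous criteria never prefer less data (Theorem 3).

Section 2 sets up the problem and Section 3 states the results. Section 4 gives examples, including the lower bounds, and Section 5 concludes. The longer proofs are in Appendix A.

## 2 Problem formulation

### 2.1 Information gain and other utilities

All random variables take values in standard Borel spaces, and logarithms are natural. Fix a design, with parameter $\Theta\sim\pi$ and data $Y$. We assume throughout that the EIG $U=I(\Theta;Y)$ is finite. Let $\ell_y$ be a jointly measurable version of the posterior density with respect to $\pi$. For $f\ge0$, put
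$$
\operatorname{Ent}(f)=\int f\log f\,d\pi-\Big(\int f\,d\pi\Big)\log\int f\,d\pi .
$$
This functional is nonnegative, convex, and positively homogeneous, hence subadditive. The information gain is $u(y)=\operatorname{Ent}(\ell_y)$, and $U=\mathbb E\,u(Y)$.

Let $\mathbb B=L\log L(\pi)$, with the Luxemburg norm of $x\log(1+x)$. It is a separable Banach lattice, and the probability densities in it form a closed convex set $\mathcal F$. Since $x\log(1+x)\le1+x\log x$,
$$
\|\ell_y\|\le1+u(y). \tag{1}
$$
Thus $\ell_Y$ is Bochner integrable. The functional $\operatorname{Ent}$ is continuous on the positive cone of $\mathbb B$, because every convergent sequence has a subsequence that converges almost everywhere and is dominated by an element of $\mathbb B$.

A *continuous utility* is any continuous function $\Phi:\mathcal F\to\mathbb R$. Besides $\operatorname{Ent}$, examples are the gain $f\mapsto\operatorname{Ent}(\mathbb E_\pi[f\mid q])$ about a quantity of interest $q(\Theta)$, and every function of the posterior that is continuous in total variation.

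### 2.2 Reports

A *report* $Z$ is a measurable function of $Y$ and of randomness independent of $(\Theta,Y)$, that is, a garbling [4]. The reporting rule is fixed in advance and known to the analyst. The resulting posterior density and gain are
$$
\ell_Z=\mathbb E[\ell_Y\mid Z],\qquad u_Z=\operatorname{Ent}(\ell_Z).
$$
In particular $u_Y=u(Y)$. A report has *list size $r$* if the conditional law of $Y$ given $Z$ is almost surely supported on at most $r$ points.

For finitely many $f_i\in\mathcal F$ and a probability vector $w$ with Shannon entropy $H(w)$,
$$
\sum_iw_i\operatorname{Ent}(f_i)-H(w)\le\operatorname{Ent}\Big(\sum_iw_if_i\Big)\le\sum_iw_i\operatorname{Ent}(f_i). \tag{2}
$$
The upper bound is convexity. The lower bound follows from $\log\sum_jw_jf_j\ge\log(w_if_i)$. A report of list size $r$ therefore satisfies
$$
\mathbb E[u_Y\mid Z]-\log r\le u_Z\le\mathbb E[u_Y\mid Z]. \tag{3}
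$$
The upper bound holds for every report by Jensen's inequality. Both bounds hold equally for the gain about any $q(\Theta)$.

In a sequential experiment, $Y=(Y_1,\dots,Y_T)$ arrives in stages under a fixed policy. The policy may adapt to the raw data, and we include the chosen designs in the $Y_t$. A report $(Z_1,\dots,Z_T)$ is *causal* if $Z_t$ is a function of $Y_{1:t}$, $Z_{1:t-1}$, and fresh independent randomness. It has list size $r$ if, for every $t$, the report $Z_{1:t}$ of $Y_{1:t}$ has list size $r$.

### 2.3 Risk-averse criteria

A *criterion* $\rho$ assigns a value, to be maximized, to the law of the gain. We call it *risk-averse* if $\rho(c)=c$ for constants and $\rho(X)\le\mathbb EX$ for all $X$. The class includes the EIG itself, the mean–variance objective
$$
J_\lambda(X)=\mathbb EX-\lambda\operatorname{Var}X,\qquad\lambda\ge0,
$$
of [17], the lower-tail CVaR of [12], the entropic criterion $-\gamma^{-1}\log\mathbb Ee^{-\gamma X}$ with $\gamma>0$, and $\operatorname{ess\,inf}X$.

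## 3 Removing the risk

### 3.1 A single experiment

**Theorem 1.** *Consider any experiment with $U<\infty$.*

*(a) There is a report $Z$ of list size 2 and a constant $c\in[U-\log2,\,U]$ such that $u_Z=c$ almost surely.*

*(b) If the law of $u(Y)$ has no atoms, the report can be a real-valued statistic $Z=\tau(Y)$, chosen so that $Y$ is almost surely a function of $Z$ and the bit $B=\mathbf 1\{u(Y)>c\}$.*

*(c) For every $U\ge2\log2$, some experiment with EIG $U$ has no report, of any list size, with $u_Z>U-\log2$ almost surely.*

Part (a) is a special case of Theorem 2 below. Part (b) is proved in Appendix A.3 and part (c) in Section 4.3.

In part (b), the only thing withheld is whether the outcome was lucky. This part covers every model $Y=G(\Theta,\xi)+\mathcal E$ with design $\xi$, measurable $G$, nondegenerate Gaussian noise in $\mathbb R^n$, and finite EIG. Indeed, if $\varphi$ is the noise density, then $\int\varphi(y-G)\,d\pi$ and $\int(\varphi\log\varphi)(y-G)\,d\pi$ are real analytic in $y$, and hence so is $u$. Thus $u(Y)$ is either already constant or has no atoms.

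### 3.2 Several utilities and several stages

**Theorem 2.** *Consider a sequential experiment with $I(\Theta;Y_{1:T})<\infty$. Let $\Phi_1,\dots,\Phi_k$ be continuous utilities, and let $t_1,\dots,t_k$ be stages, not necessarily distinct. There are a causal report of list size $k+1$ and constants $c_1,\dots,c_k$ such that, almost surely,*
$$
\Phi_j\big(\ell_{Z_{1:t_j}}\big)=c_j,\qquad j=1,\dots,k.
$$
*For every quantity of interest $q$ and every stage $t$, this report satisfies*
$$
I(q(\Theta);Z_{1:t})\ge I(q(\Theta);Y_{1:t})-\log(k+1). \tag{4}
$$

The proof is in Appendices A.1 and A.2. The utilities need not be convex. Section 4.3 shows that neither the list size nor the loss can be reduced.

In particular, the whole learning curve of a sequential experiment can be made deterministic.

**Corollary 1.** *Let $U_t=I(\Theta;Y_{1:t})$. Some causal report has constant gains $u_{Z_{1:t}}=c_t$ at all stages, with*
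$$
\max_t\,(U_t-c_t)\le\min\{\log(T+1),\ 1+\log(1+U_T)\}.
$$

*Proof.* For the first bound, take $k=T$, $t_j=j$, and $\Phi_j=\operatorname{Ent}$.

For the second, mark the first stage at which $U_t\ge j$, for each integer $1\le j\le U_T$. Apply the first bound to the experiment observed only at the marked stages, and report nothing at other stages. The gain is then deterministic throughout. If $U_t<1$, the loss at stage $t$ is less than 1. Otherwise the gain is at least $\lfloor U_t\rfloor-\log(1+U_T)$. ∎

### 3.3 Consequences for design criteria

**Corollary 2.** *Let $\xi^*$ maximize the EIG over any set of designs, and let $Z^*$ be its report from Theorem 1. For every risk-averse criterion $\rho$,*
$$
\rho(u_{Z^*})\ge\sup_{\xi,Z}\rho(u_Z)-\log2,
$$
*where the supremum runs over all designs and all their reports, including the unprocessed data.*

*Proof.* We have $\rho(u_{Z^*})=c\ge U(\xi^*)-\log2$, while $\rho(u_Z)\le\mathbb Eu_Z\le U(\xi)\le U(\xi^*)$. ∎

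The pair $(\xi^*,Z^*)$ does not depend on $\rho$. The proof also shows that a design which sacrifices more than one bit of EIG is strictly worse than this pair under every risk-averse criterion.

A report cannot improve any Bayesian decision [4], so a criterion that prefers it rewards the loss of data. It is natural to ask which criteria avoid this. For the expected loss of a fixed decision rule, the corresponding question is answered in [7].

Call $\rho$ *consistent* if $\rho(u_Z)\le\rho(u_Y)$ for every experiment with bounded gain and every report. Call it *continuous* if it is finite and weakly continuous on the laws supported in $[0,b]$, for each $b$. Write $W\le_{\rm icx}R$ if $\mathbb E\phi(W)\le\mathbb E\phi(R)$ for all nondecreasing convex $\phi$.

**Theorem 3.** *A continuous criterion is consistent if and only if $W\le_{\rm icx}R$ implies $\rho(W)\le\rho(R)$ for all bounded nonnegative $W,R$. In particular, a continuous, consistent, risk-averse criterion equals the mean on bounded gains.*

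The proof is in Appendix A.4. Thus no penalty $\lambda>0$ makes $J_\lambda$ consistent, and replacing the variance by CVaR does not help.

### 3.4 A Monte Carlo construction

Theorems 1 and 2 rest on fixed points. If a small residual variance is acceptable, there is an explicit rule. It uses Hall's decomposition of a centered law into two-point laws (see [15]) and is related to the pooling in [2]. Let $\widehat u$ be any fixed approximation of $u$.

**Algorithm 1** (input: the observation $Y$ and a sample size $N$).

1. Simulate $N-1$ independent data sets from the prior predictive law. Insert $Y$ at a uniformly random position $i$ to obtain $y^{(1)},\dots,y^{(N)}$.
2. Compute $\bar u=N^{-1}\sum_j\widehat u(y^{(j)})$ and $d_j=\widehat u(y^{(j)})-\bar u$.
3. If $d_i=0$, set $j=i$. Otherwise draw $j$ among the indices with $d_id_j<0$, with probability proportional to $|d_j|$.
4. Report the $N$ data sets and the unordered pair $\{i,j\}$.

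**Proposition 1.** *If $u(Y)$ and $\widehat u(Y)$ are square integrable, this report satisfies $\mathbb Eu_Z\ge U-\log2$ and*
$$
\operatorname{sd}(u_Z)\le\frac{\log2}{2}+\frac{\operatorname{sd}(\widehat u(Y))}{\sqrt N}+\operatorname{sd}\big(u(Y)-\widehat u(Y)\big).
$$

*Proof.* Given the $N$ data sets, the true position is uniform. The positive and negative $d_j$ have equal total magnitude. Given also $\{i,j\}$ with $i\ne j$, the positions $i$ and $j$ therefore have odds $|d_j|:|d_i|$. Hence $\mathbb E[\widehat u(Y)\mid Z]=\bar u$, which also holds when $i=j$. By (3),
$$
u_Z=\bar u+\mathbb E[u(Y)-\widehat u(Y)\mid Z]-\Delta,\qquad0\le\Delta\le\log2.
$$
Take expectations, and apply the triangle inequality for standard deviations. ∎

## 4 Examples

### 4.1 Case 1: Linear-Gaussian benchmark

Let $Y=\xi\Theta+\mathcal E$, with independent $\Theta\sim\mathcal N(0,\sigma^2I_p)$ and $\mathcal E\sim\mathcal N(0,I_p)$. Put $r=\sigma^2\xi^2/(1+\sigma^2\xi^2)$. Then
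$$
U=-\frac p2\log(1-r),\qquad u(Y)\overset{d}{=}U+\frac r2(\chi_p^2-p).
$$
The variance penalty is $\lambda pr^2/2$, and the worst-case gain falls $pr/2$ below $U$. Both grow linearly with the dimension. The statistic of Theorem 1(b) eliminates them at a cost of at most $\log2$ for every $p$.

### 4.2 Case 2: Nonlinear test problem

For the nonlinear example of [17], the computations there give $U(1)>U(0.2)$, while $J_\lambda$ prefers $\xi=0.2$ at $\lambda=0.2$ and $\lambda=1$. Consider $p$ independent copies, each with its own parameter. Means and variances are multiplied by $p$, so the preference of $J_\lambda$ is unchanged.

Once $p\,(U(1)-U(0.2))>\log2$, however, a statistic of the data at $\xi=1$ has a certain gain that exceeds even the mean gain at $\xi=0.2$. For a single copy the EIG gap is below one bit, and our bound does not decide the comparison.

### 4.3 Case 3: Lower bound for several goals

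Let $K=k+1$ and $L>0$. The parameter has independent components: $\Theta_0$ is uniform on $\{0,\dots,k\}$, and $\Theta_1,\dots,\Theta_k$ are uniform on $\mathbb R/\mathbb Z$. The experiment reveals $\Theta_0$. If $\Theta_0=j\ge1$, it also reveals $\Theta_j$ plus independent noise that is uniform on an arc of length $e^{-L}$.

For $j\ge1$, the gain about $(\Theta_0,\Theta_j)$ is $\log K+L\mathbf 1\{\Theta_0=j\}$, with mean $U^{(j)}=\log K+L/K$. Write $u_Z^{(j)}$ for the corresponding gain of a report.

**Proposition 2.** *If $L\ge K\log K$, then for every report, with positive probability, $u_Z^{(j)}\le U^{(j)}-\log K$ for some $j$.*

*Proof.* Let $w$ be the law of $\Theta_0$ given $Z$, and put $D(w)=\log K-H(w)$. Given $Z$ and $\Theta_0=i$, the law of $\Theta_j$ is uniform if $i\ne j$, and has density at most $e^L$ if $i=j$. The chain rule gives
$$
u_Z^{(j)}\le D(w)+Lw_j. \tag{5}
$$
The event $\{w_0\ge1/K\}$ has positive probability, since $\mathbb Ew_0=1/K$. On this event, some $j\ge1$ minimizes $w_j$ over all coordinates. Write $w_j=(1-x)/K$ with $x\in[0,1]$. Then $w$ is a mixture that gives weight $1-x$ to the uniform law, so $D(w)\le x\log K$. Hence
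$$
u_Z^{(j)}\le x\log K+(1-x)L/K\le L/K.\qquad∎
$$

So the loss in Theorem 2 is optimal, and by (3) the list size is too. For $k=1$ the goal is the whole parameter, and $U=\log2+L/2$ takes every value in $[2\log2,\infty)$. This proves Theorem 1(c).

### 4.4 Case 4: Lower bound for sequential experiments

Spread the experiment of Case 3 over $T=k$ stages. Stage 1 reveals $\Theta_0$. If $\Theta_0=j\ge1$, the measurement of $\Theta_j$ arrives at stage $j$. Then $U_t=\log K+tL/K$.

**Proposition 3.** *If a causal report has $u_{Z_{1:t}}\ge U_t-\delta$ almost surely for all $t$, then*
$$
\delta\ge\frac{\log K}{1+2k(1+\log K)/L}.
$$

*Proof.* Let $w$ be the law of $\Theta_0$ given $Z_1$, and put $R_t=\sum_{j=1}^tw_j-t/K$. By (3),
$$
U_t-\delta\le\mathbb E[u_{Y_{1:t}}\mid Z_1]=U_t+LR_t.
$$
Since $\mathbb ER_t=0$, it follows that $\mathbb E|R_t|\le2\delta/L$. Also,
$$
\sum_{j=0}^k(w_j-1/K)_+=\frac12\Big(|R_k|+\sum_{t=1}^k|R_t-R_{t-1}|\Big)\le\sum_{t=1}^k|R_t|.
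$$
For $x\in[0,1]$ we have $x\log(Kx)\le(1+\log K)(x-1/K)_+$. Thus $\mathbb ED(w)\le2k(1+\log K)\delta/L$.

At stage 1, the argument for (5) gives $u_{Z_1}\le D(w)+Lw_1$. Therefore $\delta\ge U_1-\mathbb Eu_{Z_1}\ge\log K-\mathbb ED(w)$, and the claim follows. ∎

Letting $L\to\infty$ shows that $\log(T+1)$ in Corollary 1 is optimal. The choice $L=2K(1+\log K)\log K$ gives
$$
\delta\ge\log K-1\ge\log U_T-2\log\log U_T-O(1),
$$
so the second bound in Corollary 1 is optimal to leading order.

## 5 Conclusions

The variability of the realized information gain can be arbitrarily large, yet it always vanishes when one suitably chosen bit is withheld. For $k$ goals or stages the sharp worst-case price is $\log(k+1)$. Once post-processing is allowed, risk-averse design for the gain thus reduces to EIG design, up to one bit.

These results do not recommend discarding data. A report hides bad luck inside the posterior, where a criterion based on the realized gain no longer registers it as risk. This bears on the question, raised in [12], of which random variable a risk measure should act on. One of the alternatives considered there, $D_{\rm KL}(P_{Y\mid\Theta}\Vert P_Y)$, also has mean $U$. By data processing, no report can increase it at any parameter value, so monotone criteria applied to it never reward discarding data.

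Two questions remain open. One is the exact worst-case price when $U<2\log2$, where a single bit is a large share of the information. The other is whether randomization can be avoided for several utilities.

## Appendix A: Proofs

### A.1 A selection lemma

For a complete separable metric space $S$, let $\mathcal P_1(S)$ be the space of probability measures with finite first moment, under the Wasserstein distance $W_1$. The barycenter map
$$
\beta:\mathcal P_1(\mathcal P_1(S))\to\mathcal P_1(S),\qquad\beta(Q)=\int m\,Q(dm),
$$
is continuous. We use the following fact [3, Section 2]: *a subset of $\mathcal P_1(\mathcal P_1(S))$ is relatively compact if and only if its image under $\beta$ is.*

Let $\mathcal M(S)\subset\mathcal P_1(S)$ be the closed set of measures supported on at most $k+1$ points. Given sets $A(c)\subset\mathcal P_1(S)$, $c\in[0,1]^k$, with closed graph, define
$$
\widehat A(c)=\{\beta(Q):Q(A(c))=1\}.
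$$

**Lemma A.** *(a) The family $\widehat A$ has closed graph.*

*(b) Let $C\subset[0,1]^k$ be compact, and let $\nu:C\to\mathcal P_1(S)$ be continuous with $\nu(c)\notin\widehat A(c)$ for all $c\in C$. Then there is a continuous $m:[0,1]^k\to\mathcal M(S)$ with $m(c)\notin A(c)$ for all $c\in C$.*

**Step 1: Compactness.** The sets $A^\varepsilon(c)=\bigcup_{|c'-c|\le\varepsilon}A(c')$ are closed and decrease to $A(c)$ as $\varepsilon\downarrow0$. Suppose that $Q_n(A^{\varepsilon_n}(c))=1$, $\varepsilon_n\to0$, and $\beta(Q_n)\to\mu$. By the cited fact, a subsequence of $Q_n$ converges to some $Q$ with $\beta(Q)=\mu$. The portmanteau theorem gives $Q(A^\varepsilon(c))=1$ for every $\varepsilon>0$. Hence $\mu\in\widehat A(c)$. This proves (a).

**Step 2: Separation.** We may assume $C\ne\emptyset$. Fix $c\in C$. By Step 1, $\nu(c)$ has positive distance from the convex hull of $A^\varepsilon(c)$ for some $\varepsilon>0$. The distance $W_1$ is induced by the Kantorovich–Rubinstein norm on signed measures. The Hahn–Banach theorem therefore gives a continuous affine function $\Lambda$ on $\mathcal P_1(S)$ that is negative at $\nu(c)$ and positive on $A^\varepsilon(c)$. If that set is empty, take $\Lambda=-1$.

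For all $c'\in C$ near $c$, the same $\Lambda$ is negative at $\nu(c')$ and positive on $A(c')$. A finite partition of unity on $C$ now produces a function $\Lambda_c(\mu)$, jointly continuous and affine in $\mu$, such that
$$
\Lambda_c(\nu(c))<0,\qquad\Lambda_c>0\text{ on }A(c),\qquad c\in C.
$$

**Step 3: Interpolation.** Finitely supported measures are dense in $\mathcal P_1(S)$. So for each $c\in C$, some $x\in S$ has $\Lambda_c(\delta_x)<0$. The relatively open sets
$$
O_x=[0,1]^k\setminus\{c\in C:\Lambda_c(\delta_x)\ge0\},\qquad x\in S,
$$
therefore cover the cube. Triangulate the cube so finely that the star of each vertex $v$ lies in some $O_{x(v)}$. With $\phi_v$ the barycentric coordinate functions, set
$$
m(c)=\sum_v\phi_v(c)\,\delta_{x(v)}.
$$
This map is continuous, and at most $k+1$ terms are nonzero at any point. For $c\in C$, every nonzero term has $\Lambda_c(\delta_{x(v)})<0$. Hence $\Lambda_c(m(c))<0$, and $m(c)\notin A(c)$. ∎

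### A.2 Proof of Theorem 2

After composing with a homeomorphism $\mathbb R\to(0,1)$, we may assume that each $\Phi_j$ takes values in $(0,1)$.

**Step 1: Encode the experiment.** We use nested distributions, as in [16]. Let $S_{T+1}$ be a single point and $X_{T+1}$ its element. Let $\iota_t$ be a Borel injection of the space of histories $Y_{1:t}$ into $[0,1]$. For $t=T,\dots,1$, define
$$
S_t=[0,1]\times\mathcal F\times\mathcal P_1(S_{t+1}),\qquad
X_t=\big(\iota_t(Y_{1:t}),\ \ell_{Y_{1:t}},\ \operatorname{Law}(X_{t+1}\mid Y_{1:t})\big),
$$
with the sum metric on $S_t$. By (1) and backward induction, $X_t$ has a finite first moment. The variables $X_t$ and $Y_{1:t}$ determine each other.

For $m\in\mathcal P_1(S_t)$, let $\mathsf L(m)\in\mathcal F$ and $\mathsf P(m)\in\mathcal P_1(S_{t+1})$ be the $m$-averages of the second and third coordinates. Both maps are 1-Lipschitz.

**Step 2: Define the admissible beliefs.** Put $\widehat A_{T+1}(c)=\mathcal P_1(S_{T+1})$. Working backward, let
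$$
A_t(c)=\big\{m\in\mathcal M(S_t):\ \mathsf P(m)\in\widehat A_{t+1}(c),\ \ \Phi_j(\mathsf L(m))=c_j\text{ whenever }t_j=t\big\}.
$$
By Lemma A(a), all these families have closed graph.

**Step 3: Find the constants.** We claim that $\operatorname{Law}(X_1)\in\widehat A_1(c)$ for some $c$. Suppose not, and set $C_1=[0,1]^k$ and $\nu_1(c)=\operatorname{Law}(X_1)$.

Assume inductively that $C_t$ is compact, $\nu_t$ is continuous, and $\nu_t(c)\notin\widehat A_t(c)$ on $C_t$. Lemma A(b) gives a continuous $m_t:[0,1]^k\to\mathcal M(S_t)$ with $m_t(c)\notin A_t(c)$ on $C_t$. Define
$$
C_{t+1}=\{c\in C_t:\Phi_j(\mathsf L(m_t(c)))=c_j\text{ whenever }t_j=t\},\qquad\nu_{t+1}=\mathsf P\circ m_t.
$$
For $c\in C_{t+1}$, the only condition in the definition of $A_t(c)$ that $m_t(c)$ can violate is the one on $\mathsf P$. Hence $\nu_{t+1}(c)\notin\widehat A_{t+1}(c)$, and the induction continues.

Since $\widehat A_{T+1}(c)$ is the whole space, $C_{T+1}$ must be empty. But by Brouwer's theorem, the continuous self-map
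$$
c\mapsto\big(\Phi_j(\mathsf L(m_{t_j}(c)))\big)_{j=1}^k
$$
of the cube has a fixed point, and that point lies in $C_{T+1}$. This contradiction proves the claim.

**Step 4: Construct the report.** Fix $c$ as in the claim. On the closed set $\{Q:Q(A_t(c))=1\}$, the map $\beta$ is continuous with compact fibers. A Borel set with compact sections admits a Borel selection [9, Theorem 18.18]. So $\beta$ has a Borel right inverse $\nu\mapsto Q_{t,\nu}$ on $\widehat A_t(c)$. Disintegrate, measurably in $(\nu,x)$:
$$
Q_{t,\nu}(dm)\,m(dx)=\nu(dx)\,R_t(dm\mid\nu,x).
$$

Suppose that $Z_{1:t-1}$ has been constructed and that $\mu_t=\operatorname{Law}(X_t\mid Z_{1:t-1})$ lies in $\widehat A_t(c)$ almost surely. This holds for $t=1$. Draw $Z_t$ from $R_t(\cdot\mid\mu_t,X_t)$ using fresh randomness. Then, almost surely,
$$
Z_t\in A_t(c),\qquad\operatorname{Law}(X_t\mid Z_{1:t})=Z_t.
$$
In particular, the report has list size $k+1$.

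Given $Y_{1:t}$, the report $Z_{1:t}$ is independent of $(\Theta,Y_{1:T})$. The tower property therefore gives
$$
\ell_{Z_{1:t}}=\mathsf L(Z_t),\qquad\mu_{t+1}=\mathsf P(Z_t)\in\widehat A_{t+1}(c).
$$
The first identity shows that the utilities attached to stage $t$ equal their constants. The second continues the induction. Finally, (4) follows by taking expectations in (3). ∎

### A.3 Proof of Theorem 1(b)

Since $u(Y)$ has no atoms, neither does $Y$, and $U>0$. By the isomorphism theorem for probability spaces, we may take $Y$ uniform on $[0,1]$. After a change on a null set, $y\mapsto\ell_y$ is a Borel map into $\mathcal F$.

For $c\in[0,U+1]$, define
$$
X_c^-(y)=\ell_y\mathbf 1\{u(y)<c\},\qquad X_c^+(y)=\ell_y\mathbf 1\{u(y)>c\},\qquad g(y)=u(y)+U+1,
$$
and extend all three functions by zero to $(1,2]$. By (1), $\|X_c^\pm\|\le g$. The maps $c\mapsto X_c^\pm$ are continuous into $L^1([0,2];\mathbb B)$, because $u(Y)$ has no atoms.

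We move two pointers through $[0,1]$, one collecting outcomes of low gain and the other outcomes of high gain. The statistic will be the time at which $Y$ is collected. For a measurable control $w:[0,2]\to[0,1]$, put
$$
a(s)=\int_0^s(1-w),\qquad b(s)=\int_0^sw,\qquad f_{w,c}=(1-w)X_c^-(a)+wX_c^+(b).
$$
Let $\Psi_c(f)=\operatorname{Ent}(f)-c\int f\,d\pi$ and $\Gamma_{w,c}(s)=\Psi_c(f_{w,c}(s))$. We seek $(w,c)$ such that
$$
a(2)=b(2)=1,\qquad\Gamma_{w,c}=0\ \text{ almost everywhere}. \tag{A.1}
$$
We repeatedly use the substitution $\int_0^2h(b(s))w(s)\,ds=\int_0^{b(2)}h(y)\,dy$ and its analogue for $a$.

**Step 1: Stability under weak limits.** Suppose $w_n\to w$ weak-$*$ in $L^\infty$ and $c_n\to c$. Then $a_n\to a$ and $b_n\to b$ uniformly. Write $\Gamma_n=\Gamma_{w_n,c_n}$ and
$$
\gamma_s(v)=\Psi_c\big((1-v)X_c^-(a(s))+vX_c^+(b(s))\big),\qquad v\in[0,1].
$$
We claim that
$$
(\Gamma_n)\text{ is uniformly integrable, and }\ \Gamma_n(s)-\gamma_s(w_n(s))\to0\text{ in measure}. \tag{A.2}
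$$

Subadditivity gives $|\Gamma_n|\le(1-w_n)g(a_n)+w_ng(b_n)$. So for every Borel set $E$ and $R>0$,
$$
\int_E|\Gamma_n|\le R|E|+2\int g\mathbf 1\{g>R\}.
$$
This proves uniform integrability.

Next let $[f]=\min(\|f\|,1)$ and $\Delta_n=X_{c_n}^+(b_n)-X_c^+(b)$. Given $\varepsilon>0$, choose a continuous $\widetilde X:[0,2]\to\mathbb B$ with $\int\|X_c^+-\widetilde X\|<\varepsilon$. Then
$$
\int w_n[\Delta_n]\le\int\|X_{c_n}^+-\widetilde X\|+\int\|\widetilde X(b_n)-\widetilde X(b)\|+\int w_n[\widetilde X(b)-X_c^+(b)].
$$
The first term is eventually below $\varepsilon$, and the second tends to zero. The third tends to $\int w[\widetilde X(b)-X_c^+(b)]$, which is below $\varepsilon$ by substitution. Hence $\int w_n[\Delta_n]\to0$.

For $R\ge R_0\ge1$, on the set $\{g(b)\le R_0\}$ we have
$$
\|\Delta_n\|\le2R[\Delta_n]+2g(b_n)\mathbf 1\{g(b_n)>R\}.
$$
Multiply by $w_n$, integrate over this set, and let first $n$ and then $R$ tend to infinity. This shows that $w_n\|\Delta_n\|\to0$ in $L^1$ on the set. These sets exhaust $[0,2]$, so $w_n\|\Delta_n\|\to0$ in measure. The same argument applies to the other pointer. Thus
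$$
\big\|f_{w_n,c_n}-(1-w_n)X_c^-(a)-w_nX_c^+(b)\big\|\to0\quad\text{in measure}.
$$
For fixed $s$, the convex combinations of $X_c^-(a(s))$ and $X_c^+(b(s))$ form a compact segment, and $\Psi$ is jointly continuous in $(c,f)$. Passing to almost everywhere convergent subsequences completes the proof of (A.2).

**Step 2: Solve a discretized problem.** Divide $[0,2]$ into $2^n$ equal intervals $I_i$, and consider controls with a constant value $v_i$ on each $I_i$. By (A.2), the functions $G_i(v,c)=\int_{I_i}\Gamma_{w,c}$ are continuous. By the definition of $X_c^\pm$, we have $G_i\le0$ when $v_i=0$, and $G_i\ge0$ when $v_i=1$.

Apply Brouwer's theorem to the map
$$
v_i\mapsto\Pi_{[0,1]}(v_i-G_i),\qquad c\mapsto\Pi_{[0,U+1]}\big(c+a(2)-b(2)\big),
$$
where $\Pi$ is projection onto the indicated interval. At a fixed point, the boundary signs force $G_i=0$ for all $i$. In particular, $\int\Gamma_{w,c}=0$.

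Recall that $a(2)+b(2)=2$. If $a(2)<b(2)$, then $c=0$ and $b(2)>1$, so $\int\Gamma_{w,c}=U>0$. If $a(2)>b(2)$, then $c=U+1$ and $a(2)>1$, so subadditivity gives
$$
\int\Gamma_{w,c}\le-\mathbb E(c-u(Y))_++\mathbb E(u(Y)-c)_+=U-c<0.
$$
Both cases are impossible. We obtain a pair $(w_n,c_n)$ with $a_n(2)=b_n(2)=1$ and $\int_{I_i}\Gamma_n=0$ for all $i$.

**Step 3: Pass to the limit.** We use Minty's monotonicity argument [13]. Along a subsequence, $w_n\to w$ weak-$*$ and $c_n\to c$. Then $a(2)=b(2)=1$.

If $\phi$ is a dyadic step function, then $\int\phi\Gamma_n=\int\phi w_n\Gamma_n=0$ for large $n$. By uniform integrability, every bounded measurable $\phi$ satisfies
$$
\int\phi\,\Gamma_n\to0,\qquad\int\phi\,w_n\Gamma_n\to0. \tag{A.3}
$$

Let $E$ be the set of $s$ for which $X_c^-(a(s))$ and $X_c^+(b(s))$ are not both zero. Outside $E$, we have $\gamma_s\equiv0$. On $E$, the function $\gamma_s$ has a unique zero $w^*(s)\in[0,1]$, and $\gamma_s(v)$ has the sign of $v-w^*(s)$. Indeed, if both elements are nonzero, $\gamma_s$ is convex with $\gamma_s(0)<0<\gamma_s(1)$. If only one is nonzero, $\gamma_s$ is affine, strictly increasing, and zero at an endpoint. The sign property also shows that $w^*$ is measurable.

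The functions $\mathbf 1_E(w_n-w^*)\Gamma_n$ are uniformly integrable, and their integrals tend to zero by (A.3). By (A.2), they differ from the nonnegative functions $\mathbf 1_E(w_n-w^*)\gamma_s(w_n)$ by terms that tend to zero in measure. Their negative parts therefore tend to zero in $L^1$, and hence so do the functions themselves.

Along a further subsequence, $(w_n(s)-w^*(s))\,\gamma_s(w_n(s))\to0$ for almost every $s\in E$. Uniqueness of the zero forces $w_n(s)\to w^*(s)$. Thus $w=w^*$ almost everywhere on $E$, which proves (A.1).

**Step 4: Define the statistic.** Set
$$
\tau(y)=\begin{cases}\min\{s:a(s)=y\},&u(y)\le c,\\ \min\{s:b(s)=y\},&u(y)>c,\end{cases}
$$
and $Z=\tau(Y)$. Then $Y=a(Z)$ if $B=0$, and $Y=b(Z)$ if $B=1$.

Whenever $a'(s)>0$, the time $s$ is the first at which $a$ reaches $a(s)$, and the same holds for $b$. The set $\{u=c\}$ is null. Substitution therefore gives, for every bounded Borel $\phi$,
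$$
\int_0^1\phi(\tau(y))\,\ell_y\,dy=\int_0^2\phi(s)\,f_{w,c}(s)\,ds.
$$
So $Z$ has density $\int f_{w,c}(s)\,d\pi$, and the posterior density at $Z=s$ is $f_{w,c}(s)$ divided by that number. By homogeneity of $\operatorname{Ent}$ and (A.1), $u_Z=c$ almost surely. Taking expectations in (3) with $r=2$ gives $U-\log2\le c\le U$. ∎

### A.4 Proof of Theorem 3

By (3) and Jensen's inequality, $u_Z\le_{\rm icx}u_Y$ for every report. This proves sufficiency. For necessity, let $\rho$ be consistent, and let $W\le_{\rm icx}R$ be bounded and nonnegative.

**Step 1: Reduce to finite laws.** By Strassen's theorem [19], $W$ and $R$ can be coupled so that $W\le\mathbb E[R\mid W]$. This inequality survives rounding $W$ down and $R$ up to a fine grid. By continuity of $\rho$, we may assume that both take finitely many values and that $R>0$.

**Step 2: Realize both laws.** Fix $\varepsilon\in(0,1)$ and put $n(x)=\lceil x/(\varepsilon\log2)\rceil$. Let $\Theta$ be a uniform binary string of length $\max n(R)$, independent of $(W,R)$.

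The data are $Y=(W,R,S)$, where $S$ is a string of the same length. With probability $\varepsilon$, decided by a hidden coin, the first $n(R)$ bits of $S$ are copied from $\Theta$. All bits not copied are fresh fair bits. The report is $Z=(W,S')$, where $S'=S$ with probability $\alpha=W/\mathbb E[R\mid W]$, and otherwise $S'$ is a fresh uniform string.

Let $\pi_{n,s}$ be the prior conditioned to agree with $s$ in the first $n$ bits. Its divergence from $\pi$ is $n\log2$. Each of $S$ and $S'$ is uniform and independent of $W$, $R$, and the coins. The posteriors given $Y$ and given $Z$ are therefore, respectively,
$$
(1-\varepsilon)\pi+\varepsilon\,\pi_{n(R),S},\qquad
(1-\alpha\varepsilon)\pi+\alpha\varepsilon\sum_x\mathbb P(R=x\mid W)\,\pi_{n(x),S'}.
$$
As $\varepsilon\to0$, the entropies of the mixing weights tend to zero. By (2), $u_Y=R+o(1)$ and $u_Z=W+o(1)$, uniformly over outcomes. Consistency and continuity give $\rho(W)\le\rho(R)$.

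**Step 3: The risk-averse case.** The constant $\mathbb ER$ satisfies $\mathbb ER\le_{\rm icx}R$. If $\rho$ is also risk-averse, then $\mathbb ER=\rho(\mathbb ER)\le\rho(R)\le\mathbb ER$. ∎

## References

[1] H. Abdulsamad, S. Iqbal, C. A. Naesseth, T. Matsubara, and A. Corenflos. Maximin robust Bayesian experimental design. arXiv:2603.14094.

[2] Y. Babichenko, I. Talgam-Cohen, and K. Zabarnyi. Bayesian persuasion under ex ante and ex post constraints. arXiv:2012.03272.

[3] J. Backhoff-Veraguas, M. Beiglböck, and G. Pammer. Existence, duality, and cyclical monotonicity for weak transport costs. *Calc. Var. Partial Differential Equations*, 58, 2019.

[4] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 24, 1953.

[5] A. Chakraborty and R. Harbaugh. Persuasion by cheap talk. *Amer. Econ. Rev.*, 100, 2010.

[6] X. Huan, J. Jagalur, and Y. Marzouk. Optimal experimental design: Formulations and computations. *Acta Numer.*, 33, 2024.

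[7] S. Iqbal and T. Rainforth. Designing experiments for external decision makers. arXiv:2610.22032.

[8] J. D. Jakeman, R. White, B. van Bloemen Waanders, D. P. Kouri, and A. Alexanderian. Risk-aware goal-oriented Bayesian optimal experimental design. arXiv:2609.08023.

[9] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[10] D. V. Lindley. On a measure of the information provided by an experiment. *Ann. Math. Statist.*, 27, 1956.

[11] E. Lipnowski and D. Ravid. Cheap talk with transparent motives. *Econometrica*, 88, 2020.

[12] E. Meyer, C. Dahlke, and X. Huan. Conditional value-at-risk information gain for risk-aware Bayesian optimal experimental design. arXiv:2612.51162.

[13] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 1962.

[14] M. Nutz, R. Wang, and Z. Zhang. Martingale transports and Monge maps. *Ann. Appl. Probab.*, 34, 2024.

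[15] J. Obłój. The Skorokhod embedding problem and its offspring. *Probab. Surv.*, 1, 2004.

[16] G. Ch. Pflug and A. Pichler. A distance for multistage stochastic optimization models. *SIAM J. Optim.*, 22, 2012.

[17] W. Shen and X. Huan. Mean–variance risk-aware Bayesian optimal experimental design for nonlinear models. arXiv:2604.04315.

[18] R. S. Simon, S. Spież, and H. Toruńczyk. The existence of equilibria in certain games, separation for families of convex functions and a theorem of Borsuk–Ulam type. *Israel J. Math.*, 92, 1995.

[19] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36, 1965.
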